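\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hb}{\hat\beta}
\newcommand{\prox}{\mathrm{prox}}

\begin{document}

\begin{center}
{\Large\bf The exact law of the design matrix after convex feature screening in high or ultra-high dimensional feature spaces\\}
\vspace{0.3in}
Running title: The design matrix after screening
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{{\sc Summary}}

Feature selection in a very large feature space usually begins by screening the features down to a number comparable with the sample size $n$. The theory of the next stage assumes that the retained features are well conditioned, although they were chosen from the same data. We derive the exact law of a Gaussian design matrix given the result of any convex penalized least squares fit. For every dimension, covariance and signal, the fit uses up a single observation. The other $n-1$ form a Gaussian sample, up to an explicit likelihood ratio whose $L_2$ norm is at most $n$. For the LASSO, the Gram matrix of the selected features is exactly a Wishart matrix with $n+1$ degrees of freedom plus a term of rank one. Any $m$-stage convex screening leaves a Marchenko--Pastur spectrum with at most $m$ outliers on each side, however many features are screened. We locate the outliers for sure independence screening and for the LASSO, and find the thresholds at which each begins to create collinearity. We then establish the selection consistency of a two-stage procedure with no assumption on the screened design.

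\section{Introduction}

When the number $p$ of features in a regression model far exceeds the sample size $n$, selection is commonly done in two stages. A screening stage retains $d<n$ features, often a fixed fraction of $n$. A selection stage then applies a penalized likelihood method, such as SCAD \cite{FanLi01}, to the retained features \cite{FanLv08}. The second stage is justified by results for $d<n$, such as those of \cite{KimChoiOh08}, which require a well conditioned Gram matrix. But the retained columns are an extreme sample from the $p$ available ones, and their law is not that of $d$ features fixed in advance. Data splitting \cite{WassermanRoeder09} avoids the difficulty at the cost of a fraction of the sample.

Luo and Chen \cite{LuoChen11} isolated this point. They proved that the extended BIC (EBIC) is selection consistent with a diverging number of relevant features. To obtain a computable procedure they had to assume, in their condition C4$'$, that the eigenvalues of the screened Gram matrix stay away from zero and infinity. They argued informally that sure independence screening (SIS) may violate this condition and that the LASSO \cite{Tibshirani96} lowers spurious correlations. For that reason they recommended SIS followed by the LASSO. In this article we determine what screening does to the design.

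Bounds that hold for all subsets of size $d$ cannot answer the question. When $d$ is of order $n$ and $p/n\to\infty$, the extreme eigenvalues over such subsets tend to zero and infinity. Spurious correlation between the \emph{noise} and the selected features was studied in \cite{FanGuoHao12,FanShaoZhou18}. The closest work on the design itself assumes that $p/n$ is bounded. Bayati and Montanari \cite{BayatiMontanari12} bounded the smallest singular value on an approximate LASSO support by an unspecified constant. They used Bolthausen's method \cite{Bolthausen14} of conditioning on the iterates of an algorithm. Comparison inequalities conditional on such iterates, or on a first fit, appear in \cite{Celentano24,CelentanoMontanari24}. The Kac--Rice formula was used for smooth empirical risks in \cite{Maillard20,Asgari25}, and \cite{Asgari25} obtains the limiting Hessian spectrum at a minimizer. For a fixed design, Zhou \cite{Zhou14} and Tian Harris {\it et al.} \cite{Tian16} turned the optimality conditions into a change of variables with an explicit Jacobian. We apply that idea to the design matrix, and the determinant that results is the one in the Kac--Rice formula.

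Our main result (Theorem 1) is the exact conditional law of the design given any convex fit, together with a bound on its likelihood ratio that involves only $n$. It transfers the exponential inequalities for Gaussian matrices to the screened design at no cost in $p$. From it we obtain the spectrum after any fixed number of convex stages (Theorem 2), and its extremes after one stage (Theorem 3).

For the procedures of \cite{LuoChen11} the conclusions are as follows (Theorem 4). The upper half of C4$'$ fails for both SIS and the LASSO. SIS depresses the smallest eigenvalue exactly when the heritability exceeds $\sqrt{d/n}$. Under the sparsity assumed in \cite{LuoChen11} the LASSO does not depress it at all, which confirms their intuition. In an ultra-high dimensional space, however, no step applied after SIS can remove the collinearity that SIS creates at high heritability.

The general theory is in \S 2 and its application to two-stage selection is in \S 3. Some values of the limits are given in \S 4. All proofs are in the Appendix.

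\section{The law of the design after convex screening}

Consider the linear model
\begin{equation}\label{lm}
y=X\beta+\epsilon ,
\end{equation}
where the $n\ge2$ rows of $X$ are independent $N_p(0,\Sigma)$ vectors, $\Sigma$ is positive definite, and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$. Nothing else is assumed about $p$, $\Sigma$ or $\beta$ in this section. For a set $S$ of features, $X_S$, $\Sigma_S$ and $b_S$ denote the corresponding columns, principal submatrix and subvector. The Euclidean and operator norms are written $\|\cdot\|$.

Let $(x_*,y_*)$ be a new observation. For $b\in\R^p$ define
\[
\tau_b^2=\sigma^2+(b-\beta)^T\Sigma(b-\beta),\qquad c_b=\Sigma(\beta-b)/\tau_b,\qquad \Omega_b=\Sigma-c_bc_b^T .
\]
Thus $\tau_b^2$ is the variance of the prediction error $y_*-x_*^Tb$, and $\Omega_b$ is the covariance of $x_*$ given that error. Let $Q_b$ be the law of an $(n-1)\times p$ matrix with independent $N(0,\Omega_b)$ rows.

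A \emph{penalty} is a closed proper convex function $J:\R^p\to(-\infty,\infty]$. Consider the fit
\begin{equation}\label{fit}
\hb\in\arg\min_b\ \{\tfrac12\|y-Xb\|^2+J(b)\},\qquad r=y-X\hb,\qquad \zeta=X^Tr .
\end{equation}
We call $\cO=(\hb,r,\zeta)$ its \emph{output}. The LASSO has $J(b)=n\lambda\|b\|_1$. SIS has $J(0)=0$ and $J=\infty$ elsewhere, so that $\zeta=X^Ty$. The map $\prox(w)=\arg\min_b\{\frac12\|w-b\|^2+J(b)\}$ is the $1$-Lipschitz gradient of a convex function. At almost every $w$ it has a symmetric derivative $D(w)$ with $0\preceq D(w)\preceq I$.

For $r\ne0$ let the columns of $U_r$ be an orthonormal basis of $r^\perp$. Using a Householder reflection, we take $U_r$ smooth outside one closed half-line. Put
\[
g=\zeta/\|r\|,\qquad W=U_r^TX,\qquad\mbox{so that}\qquad X^TX=gg^T+W^TW .
\]
After a rotation of the sample, $g^T$ is one row of the design and $W$ consists of the other $n-1$ rows. The output determines $g$. The main result gives the law of $W$.

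\begin{theorem}
Let $J$ be any penalty. Almost surely on the event that (\ref{fit}) has a solution with $r\neq0$, the solution is unique and $D=D(\hb+\zeta)$ exists. On this event the conditional law of $W$ given $\cO$ has the density
\[
L(W)=\frac{\Delta(W)}{\int\Delta\,dQ_{\hb}},\qquad \Delta(W)=\det\{(gg^T+W^TW)D+I-D\},
\]
with respect to $Q_{\hb}$. Moreover $\int L^2dQ_{\hb}\le n(n+1)/2$. In particular, for every Borel set $B$, which may depend on $\cO$,
\begin{equation}\label{transfer}
P(W\in B\mid\cO)\le n\,Q_{\hb}(B)^{1/2}.
\end{equation}
\end{theorem}

For the LASSO the law takes a classical form.

\begin{corollary}
Let $S$ be the support of the LASSO estimate, $d=|S|$ and $s=\mathrm{sgn}(\hb_S)$. Given an output with $1\le d\le n-2$,
\[
X_S^TX_S=M+\xi\,ss^T,\qquad M\sim\mathrm{Wishart}_d\{n+1,(\Omega_{\hb})_S\},\qquad \xi\ge0 .
\]
The least squares refit on $S$ has residual sum of squares $\|r\|^2\chi/(\psi+\chi)$. Here $\psi=g_S^T\{(\Omega_{\hb})_S\}^{-1}g_S$, and the conditional law of $\chi$ is the mixture of $\chi^2_{n-d}$ and $\chi^2_{n-d+2}$ with weights proportional to $\psi$ and $n-d$.
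\end{corollary}

The scalar $\xi$ is random and depends on $M$. The second statement gives the exact conditional law of the likelihood term of the EBIC at a LASSO model.

An \emph{$m$-stage rule} carries out $m$ fits of the form (\ref{fit}). The penalty of each fit may depend measurably on the earlier outputs. The rule then retains a set $S$, of size $d\le n-m$, which is any measurable function of the $m$ outputs. We say that the rule is \emph{regular} on a data set if every fit has a unique solution and the $m$ residuals are linearly independent.

One-stage rules include SIS, the LASSO, the elastic net, the group LASSO and screening by ridge coefficients. The adaptive LASSO with a convex initial fit has two stages. So does SIS followed by the LASSO. The latter is almost surely regular when $1\le d<n$, because $y$ is not in the span of fewer than $n$ columns.

Let $\ell_1\ge\dots\ge\ell_d$ be the eigenvalues of
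\[
n^{-1}\Sigma_S^{-1/2}X_S^TX_S\Sigma_S^{-1/2}.
\]
The population correlations have been removed from this matrix, so its eigenvalues measure spurious correlation only.

\begin{theorem}
Let $\mu_1\ge\dots\ge\mu_d$ be the expected singular values of an $(n-m)\times d$ standard normal matrix. For any $m$-stage rule and $t>0$, the following holds outside an event of probability at most $2n^3\exp(-t^2/2^{m+1})$. If the rule is regular, then
\[
\sqrt{n\ell_i}\le\mu_{i-m}+t\quad(m<i\le d),\qquad \sqrt{n\ell_i}\ge\mu_{i+m}-t\quad(1\le i\le d-m).
\]
\end{theorem}

It is known that $\sqrt{n-m}-\sqrt d\le\mu_d\le\mu_1\le\sqrt n+\sqrt d$ \cite{DavidsonSzarek01}. Suppose that $m$ is fixed and $d/n\to\alpha\in(0,1)$. Then the $\ell_i$ follow the Marchenko--Pastur law, as they would for a set fixed in advance. At most $m$ of them on each side stay away from $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$. The dimension $p$ plays no role.

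We next locate the two possible outliers of a one-stage rule. From now on $0<\alpha_0<\alpha_1<1$ are fixed and $\alpha=d/n$. Define
\[
F(\alpha,\rho)=\left\{\begin{array}{ll}(1-\sqrt\alpha)^2,&0\le\rho\le\sqrt\alpha,\\ (1-\rho)(1-\alpha/\rho),&\sqrt\alpha<\rho\le1.\end{array}\right.
\]
Put $\bar g=\Sigma_S^{-1/2}g_S$, $\bar c=\Sigma_S^{-1/2}(c_{\hb})_S$ and
\[
\rho=\|\bar c\|^2,\qquad \rho'=\rho-(\bar c^T\bar g)^2/\|\bar g\|^2,
\]
with $\rho'=\rho$ if $\bar g=0$. The number $\rho$ is the fraction of the prediction error variance of $\hb$ that the retained features could still explain.

\begin{theorem}
Take any non-random family of $\exp\{o(n)\}$ one-stage rules. Uniformly over those which are regular and have $\alpha_0\le\alpha\le\alpha_1$,
\begin{eqnarray*}
\|\bar g\|^2/n\ \le&\ell_1&\le\ \|\bar g\|^2/n+4+o_p(1),\\
F(\alpha,\rho)-o_p(1)\ \le&\ell_d&\le\ F(\alpha,\rho')+o_p(1),
\end{eqnarray*}
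and the angle between the residual and the noise satisfies
\begin{equation}\label{cos}
\cos^2(r,\epsilon)=\sigma^2/\tau_{\hb}^2+o_p(1).
\end{equation}
\end{theorem}

Because of the uniformity, the rule may be picked from the family by any data-driven method. Theorems 2 and 3 rest on Theorem 1 and the next two lemmas.

\begin{lemma}
Let the rows of $(X,y)$ be independent copies of a centered normal vector $(x_*,y_*)$ with a possibly singular covariance. Put $\tau_b^2=\mathrm{Var}(y_*-x_*^Tb)$ and $\Omega_b=\mathrm{Cov}(x_*\mid y_*-x_*^Tb)$. Let $B$ be a Borel set with $Q_b\{W:(o,W)\in B\}\le q$ for every $o=(b,r,\zeta)$ with $\tau_b>0$ and $r\ne0$. Then
\[
P\{\hb\mbox{ exists and is unique},\ r\ne0,\ (\cO,W)\in B\}\le n\sqrt q .
\]
\end{lemma}

\begin{lemma}
Let $V$ have $n-1$ independent $N_k(0,I-vv^T)$ rows. For each $\eta>0$ there is $c>0$ such that, for large $n$, all $\|v\|\le1$ and all $\alpha_0n-1\le k\le\alpha_1n$,
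\[
P\{|\lambda_{\min}(V^TV/n)-F(k/n,\|v\|^2)|>\eta\}\le e^{-cn}.
\]
\end{lemma}

\section{Application to two-stage feature selection procedures}

Let $s_0$ be the support of $\beta$ and $p_0=|s_0|\ge1$. Following \cite{LuoChen11}, we call
\[
h=\beta^T\Sigma\beta/(\beta^T\Sigma\beta+\sigma^2)
\]
the heritability. SIS retains the $d$ features with the largest $|X_j^Ty|$, and the LASSO retains its support.

\medskip
\noindent{\bf Design Condition}: {\it $\Sigma$ has unit diagonal and eigenvalues in a fixed interval $[c_{\min},c_{\max}]\subset(0,\infty)$, $\sigma$ is fixed, and $p/n\to\infty$. The LASSO parameter lies in a non-random grid $\Lambda$ with $\ln|\Lambda|=o(n)$.}

\begin{theorem}
Assume the design condition. The following statements hold uniformly over all choices of $d$ or $\lambda\in\Lambda$ that give $\alpha_0\le\alpha\le\alpha_1$ and meet the stated requirements.
\begin{enumerate}
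\item[(i)] For both SIS and the LASSO, $\ell_1$ is of exact order $\ln(p/n)$ in probability. If $\Sigma=I$, then $\ell_1=\{2+o_p(1)\}\alpha\ln(p/n)$, which is also the maximum over all sets of size $d$.
\item[(ii)] For SIS with $s_0\subset S$, $\ \ell_d=F(\alpha,h)+o_p(1)$.
\item[(iii)] For the LASSO with $p_0\ln p=o(n)$, $\ \ell_d=(1-\sqrt\alpha)^2+o_p(1)$, whatever the sizes of the non-zero coefficients.
\item[(iv)] Let $\Sigma=I$, $\ln n=o(\ln p)$ and $\limsup 2p_0\ln p/n<1$. For the LASSO with $\mathrm{sgn}(\hb_{s_0})=\mathrm{sgn}(\beta_{s_0})$,
\[
\ell_d=F(\alpha,\,2p_0\ln p/n)+o_p(1).
\]
\item[(v)] Let $\ln n=o(\ln p)$, and let SIS first retain $N=n^{O(1)}$ features. Uniformly over all subsets $S$ of these with $s_0\subset S$ and $\alpha_0\le\alpha\le\alpha_1$, we have $\ell_d\le1-h+o_p(1)$ and $\ell_1\to\infty$ in probability.
\end{enumerate}
\end{theorem}

In the setting of (iii), a geometric grid on $[1/n,1]$ with ratio tending to one attains every $\alpha\in(0,1)$ up to $o_p(1)$. This is shown in the proof.

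The eigenvalues of $X_S^TX_S/n$ lie between $c_{\min}\ell_i$ and $c_{\max}\ell_i$. Part (i) therefore shows that C4$'$ fails after either SIS or the LASSO. Parts (ii)--(iv) show how the two methods differ. Both retain the irrelevant features most correlated with a residual, and together these features nearly reproduce that residual. If the residual still contains much of the signal, they become collinear with the relevant features. For SIS the share of signal in the residual is $h$. For the LASSO it is only what shrinkage leaves behind, the effect that also causes its early false discoveries \cite{SuBogdanCandes17}. In the setting of (iv), the LASSO creates collinearity exactly when $2p_0\ln p$ exceeds $\sqrt{nd}$.

When $\|\beta\|\to\infty$, as is natural with a diverging number of relevant features, $h\to1$. Then $\ell_d\to0$ after SIS, and by (v) a subsequent LASSO step does not help. This suggests the following procedure.

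\begin{description}
\item[Screening stage:] Apply the LASSO to all $p$ features, with any $\lambda\in\Lambda$ that gives $\alpha_0\le d/n\le\alpha_1$.
\item[Selection stage:] On the retained set $S$ minimize
\begin{equation}\label{scad}
(2n)^{-1}\|y-X_Sb\|^2+\sum_{j\in S}p_\mu(|b_j|),
\end{equation}
where $p_\mu'(x)=\min\{\mu,(a\mu-x)_+/(a-1)\}$ defines the SCAD penalty. Choose $\mu$ by the EBIC, computed with the original dimension $p$.
\end{description}

\begin{theorem}
Assume the design condition, $p_0\ln p=o(n)$, $\ln|\Lambda|=O(\ln p)$ and $\max_{j\in s_0}\|\Sigma^{-1}e_j\|_1=O(1)$. Suppose that $\sqrt{n/\ln p}\,\min_{j\in s_0}|\beta_j|\to\infty$, and that the constant $a$ satisfies
\begin{equation}\label{conv}
(a-1)\,c_{\min}(1-\sqrt{\alpha_1})^2>1 .
\end{equation}
Then, with probability tending to one, the following hold for every $\lambda$ allowed in the screening stage: $s_0\subset S$; the function (\ref{scad}) is strictly convex for every $\mu$; and at $\mu=4\sigma\sqrt{\ln p/n}$ its minimizer is the least squares estimate on $s_0$.
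\end{theorem}

Both stages are thus convex programs, and the path of the second contains $s_0$. Suppose further that $n\min_{j\in s_0}\beta_j^2/(p_0\ln p)\to\infty$ and $\ln p_0/\ln p\to\delta<1$. The sparse Riesz condition of order $kp_0$ holds with probability tending to one for every fixed $k$, and hence so does the consistency condition of \cite{LuoChen11}. By their Theorem 1, $s_0$ minimizes the EBIC with any fixed $\gamma>(1+\delta)/(1-\delta)$ among the models of size at most $kp_0$, $k>1$. With that restriction on model size the procedure is selection consistent, and C4$'$ is not needed.

The proofs of Theorems 4 and 5 use two more lemmas. Write $\|z\|_{(k)}$ for the Euclidean norm of the $k$ largest coordinates of $z$ in absolute value.

\begin{lemma}
Assume the design condition and let $K_n=o(p)$. Uniformly over unit vectors $v\in\R^n$ and $\alpha_0n\le k\le K_n$,
\[
c_{\min}-o_p(1)\le\frac{\|X^Tv\|_{(k)}^2}{2k\ln(p/k)}\le c_{\max}+o_p(1).
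\]
\end{lemma}

\begin{lemma}
For the LASSO at a fixed $\lambda$, and $0<\theta\le1/2$, with probability at least $1-2e^{-n\theta^2}$,
\[
|\epsilon^Tr/\sigma^2-(n-d)|\le\theta(2n+\|r\|^2/\sigma^2).
\]
\end{lemma}

Lemma 4 is an exponential form of the degrees of freedom identity \cite{ZouHastieTibshirani07,TibshiraniTaylor12}. A variance form is in \cite{BellecZhang21}.

\section{Numerical values of the limits}

The table gives the limit of $\ell_d$ from Theorem 4(ii) and (iii). The entries are values of the formulas, not simulation results. For SIS the two bounds of Theorem 3 differ by $O_p\{1/\ln(p/n)\}$, so the limit may be approached slowly.

\begin{center}
\begin{tabular}{c|ccccc|c}\hline
 &\multicolumn{5}{c|}{SIS}&LASSO\\
$d/n$&$h=0.4$&$0.6$&$0.8$&$0.95$&$0.99$&any $h$\\ \hline
0.1&0.450&0.333&0.175&0.045&0.009&0.468\\
0.5&0.086&0.086&0.075&0.024&0.005&0.086\\ \hline
\end{tabular}
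\end{center}

When $\Sigma=I$, the function (\ref{scad}) is convex if and only if $\ell_d\ge1/(a-1)$, so (\ref{conv}) is sharp. The customary value $a=3.7$ requires $\ell_d\ge0.370$, which after the LASSO means $d/n<0.153$. The choice $d=n/2$ used in \cite{LuoChen11} requires $a>12.66$. After SIS no fixed $a$ suffices if $h\to1$.

All the results assume normal features, used without rescaling by their sample standard deviations. We do not know whether the limits persist for other distributions. For SIS followed by the LASSO we have the bulk of the spectrum and the bounds in Theorem 4(v), but not the exact positions of the outliers.

\appendix
\section{Appendix}

Below, $C$ and $c$ are positive constants, $Z$ is a standard normal matrix, and $u=\hb-\beta$. Note that $r=\epsilon-Xu$.

\subsection{Proof of Theorem 1}

\begin{proof}
{\it Step 1: parametrizing the data by the fit.} Put $b(w)=\prox(w)$ and $\zeta(w)=w-b(w)$. The map $w\mapsto(b(w),\zeta(w))$ is a bijection from $\R^p$ onto $\{(b,\zeta):\zeta\in\partial J(b)\}$. For $r$ outside the exceptional half-line, define $\Phi(w,r,W)=(X,y)$ by
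\begin{equation}\label{Phi}
X=r\,\zeta(w)^T/\|r\|^2+U_rW,\qquad y=Xb(w)+r .
\end{equation}
This is a locally Lipschitz map between spaces of the same dimension $np+n$.

A vector $b$ solves (\ref{fit}) if and only if $X^T(y-Xb)\in\partial J(b)$, and all solutions have the same residual. If that residual is outside the half-line, the preimages of $(X,y)$ under $\Phi$ therefore correspond one to one to the solutions, through $w=\hb+\zeta$. In all other cases there is no preimage. By rotation invariance of the sample, a non-zero residual lies on the half-line with probability zero.

By the area formula \cite{EvansGariepy92}, almost every $(X,y)$ has at most countably many preimages. The set of solutions is convex, so it is then a single point. Also $D(\hb+\zeta)$ exists almost surely, because $\Phi$ maps null sets to null sets. The area formula now shows that, on the event in the theorem, $(w,r,W)$ has the density $f(\Phi)\,|\det\nabla\Phi|$, where $f$ is the density of $(X,y)$.

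{\it Step 2: the Jacobian.} Let $D=D(w)$ exist. Replace $\zeta(w)$ by $\zeta(w)+v$ in (\ref{Phi}), with $v\in\R^p$, and consider the map $(v,w,r,W)\mapsto(v,X,y)$. It leaves $v$ unchanged, so its Jacobian at $v=0$ equals that of $\Phi$. It is the composition
\[
(v,w,r,W)\mapsto(w,X,r)\mapsto(w,X,y)\mapsto(v,X,y).
\]
The first map fixes $(w,r)$ and is affine in $(v,W)$, with absolute Jacobian $\|r\|^{-p}$. The second has Jacobian one. The third fixes $(X,y)$ and sets $v=X^T\{y-Xb(w)\}-\zeta(w)$, whose derivative in $w$ is $-(X^TXD+I-D)$. Since $\det(I+AB)=\det(I+BA)$,
\begin{equation}\label{sym}
\Delta=\det(X^TXD+I-D)=\det(D^{1/2}X^TXD^{1/2}+I-D)\ge0 .
\end{equation}
Hence $|\det\nabla\Phi|=\|r\|^{-p}\Delta(W)$.

{\it Step 3: the normal density.} Fix $b$ and put $r=y-Xb$. Factor the density of each row into that of $r_i$ and that of $x_i$ given $r_i$. This gives
\[
f(X,y)=C_b\exp\Big\{-\frac{\|r\|^2}{2\tau_b^2}-\frac12\,\mathrm{tr}(R\,\Omega_b^{-1}R^T)\Big\},\qquad R=X-rc_b^T/\tau_b .
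\]
This is an identity between functions, valid for every $b$, so we may take $b=b(w)$. Then $U_r^TR=W$, while $r^TR$ is a function of $(w,r)$. Thus $f(\Phi)$ is a function of $(w,r)$ times $\exp\{-\mathrm{tr}(W\Omega_b^{-1}W^T)/2\}$. As $(w,r)$ and $\cO$ determine each other, the conditional density is as stated. Its denominator is almost surely positive, being a factor of the marginal density of $(w,r)$.

{\it Step 4: the second moment.} Under $Q_b$ write $W=Z\Omega_b^{1/2}$. By (\ref{sym}), $\Delta=\det(A+B^TZ^TZB)$, where
\[
A=D^{1/2}gg^TD^{1/2}+I-D\succeq0,\qquad B=\Omega_b^{1/2}D^{1/2}.
\]
The moments of $\Delta$ are continuous in $A$, so we may assume that $A$ is invertible. Let $a_1,\dots,a_p$ be the squared singular values of $BA^{-1/2}$. By rotation invariance of $Z$ and the expansion in principal minors, $\Delta/\det A$ has the law of
\[
\sum_{T\subset\{1,\dots,p\},\ |T|\le n-1}\Big(\prod_{j\in T}a_j\Big)\det(Z_T^TZ_T).
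\]
Each determinant in the sum is a product of independent $\chi^2_k$ variables, with $n-|T|\le k\le n-1$. The ratio of its second moment to its squared mean is therefore at most
\[
\prod_{k=1}^{n-1}\frac{k+2}{k}=\frac{n(n+1)}2 .
\]
The coefficients are non-negative, so Minkowski's inequality gives the same bound for the sum. Finally, (\ref{transfer}) follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Corollary 1}

\begin{proof}
Here $r\ne0$ almost surely, and $D$ is the coordinate projection on $S$. So $\Delta=\det(g_Sg_S^T+W_S^TW_S)$, and $g_S$ is a positive multiple of $s$. Change coordinates in $\R^d$ so that $(\Omega_{\hb})_S$ becomes $I$ and $g_S$ becomes $\sqrt\psi\,e_d$.

Under $Q_{\hb}$, Bartlett's decomposition gives $W_S^TW_S=T^TT$. The matrix $T$ is upper triangular with independent entries, $T_{ij}\sim N(0,1)$ for $i<j$, and $T_{ii}^2\sim\chi^2_{n-i}$. Adding $\psi e_de_d^T$ only replaces $T_{dd}^2$ by $V=T_{dd}^2+\psi$. Thus $\Delta$ is proportional to $V\prod_{i<d}T_{ii}^2$.

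After weighting by $\Delta$, the entries remain independent and $T_{ii}^2\sim\chi^2_{n+2-i}$ for $i<d$. The density of $V$ is proportional to $xf_{n-d}(x-\psi)$, where $f_k$ is the $\chi^2_k$ density. Its ratio to $f_{n-d+2}(x)$ is proportional to $(1-\psi/x)^{(n-d)/2-1}1\{x>\psi\}$, which is non-decreasing. The quantile transformation therefore yields $V'\le V$ with $V'\sim\chi^2_{n-d+2}$. Replacing $V$ by $V'$ gives the Bartlett factor of a Wishart matrix with $n+1$ degrees of freedom. The remainder is $(V-V')e_de_d^T$, which proves the first claim.

The residual sum of squares of the refit is
\[
\|r\|^2\{1-g_S^T(X_S^TX_S)^{-1}g_S\}=\|r\|^2(1-\psi/V),
\]
and $\chi=V-\psi$ has density proportional to $(\psi+x)f_{n-d}(x)$.
\end{proof}

\subsection{Proofs of Lemmas 1--4}

\begin{proof}[Proof of Lemma 1]
Add to each entry of $(X,y)$ an independent standard normal variable multiplied by $\eta>0$. The perturbed data follow a model of the form (\ref{lm}). We mark their quantities with $\eta$.

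Let $\mathcal U$ be the open set of outputs with $\tau_b>0$ and $r$ outside the exceptional half-line. Let $\mathcal R$ be the event that $\hb$ exists and is unique and $r\ne0$. Almost surely, $y=Xb$ for all $b$ with $\tau_b=0$. So $\cO\in\mathcal U$ almost surely on $\mathcal R$. The perturbation of the objective tends to zero uniformly on compact sets. By convexity and uniqueness, on $\mathcal R$ the perturbed problem has solutions for small $\eta$, and $(\cO_\eta,W_\eta)\to(\cO,W)$.

Let $\eta\to0$ along a sequence for which the laws of $\cO_\eta$, restricted to $\mathcal U$, converge vaguely to a measure $\nu$. Its mass is at most one. Let $\phi\ge0$ be continuous with compact support in $\mathcal U\times\R^{(n-1)\times p}$. The matrices $\Omega_{b,\eta}$ converge to $\Omega_b$ locally uniformly on $\{\tau_b>0\}$. Fatou's lemma, Theorem 1 and the Cauchy--Schwarz inequality give
\[
E\{\phi(\cO,W)1_{\mathcal R}\}\le n\Big\{\int\!\!\int\phi(o,W)^2\,dQ_b(W)\,d\nu(o)\Big\}^{1/2}.
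\]
This extends to indicators of open sets by monotone convergence, and then to indicators of Borel sets by outer regularity. For the set $B$ the right side is at most $n\sqrt q$.
\end{proof}

\begin{proof}[Proof of Lemma 2]
Put $\rho=\|v\|^2$. After a rotation, $V$ is $Z$ with its first column multiplied by $\sqrt{1-\rho}$. Let $k/n\to\alpha\in(0,1)$ with $\rho<1$ fixed, and put $\theta=1-\rho$. By \cite[Theorem 1.1]{BaikSilverstein06}, $\lambda_{\min}(V^TV/n)$ converges to $\theta+\alpha\theta/(\theta-1)$ if $\theta<1-\sqrt\alpha$, and to $(1-\sqrt\alpha)^2$ otherwise. This limit is $F(\alpha,\rho)$. The case $\rho=1$ is trivial.

The smallest singular value of $V/\sqrt n$ is Lipschitz in $\sqrt{1-\rho}$ with constant $O_p(1)$. Passing to subsequences, we see that its median differs from $F(k/n,\rho)^{1/2}$ by $o(1)$, uniformly in $k$ and $\rho$. It is also an $n^{-1/2}$-Lipschitz function of $Z$. Gaussian concentration completes the proof.
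\end{proof}

\begin{proof}[Proof of Lemma 3]
Let $\|\cdot\|_*$ be a norm with $\|\cdot\|_*\le A\|\cdot\|$, and let $z\sim N(0,I_p)$. By Gordon's inequalities \cite{Gordon85}, the expected minimum and the expected maximum of $\|Z^Tv\|_*$ over unit vectors $v$ are within $A\sqrt n$ of $E\|z\|_*$. The minimum and maximum are $A$-Lipschitz in $Z$. Take $\|z\|_*=\|\Sigma^{1/2}z\|_{(k)}$. With probability at least $1-2e^{-k/2}$,
\[
\sup_v\big|\,\|X^Tv\|_{(k)}-E\|\Sigma^{1/2}z\|_{(k)}\big|\le\sqrt{c_{\max}}(\sqrt n+\sqrt k).
\]
By Jensen's inequality, the expectation lies between $\sqrt{c_{\min}}$ and $\sqrt{c_{\max}}$ times $E\|z\|_{(k)}$. The latter is $\{1+o(1)\}\sqrt{2k\ln(p/k)}$ as $p/k\to\infty$. Sum the exceptional probabilities over $k\ge\alpha_0n$.
\end{proof}

\begin{proof}[Proof of Lemma 4]
Take $\sigma=1$ and condition on $X$. The residual is the projection of $y$ on the convex set
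\begin{equation}\label{dual}
\{v\in\R^n:\|X^Tv\|_\infty\le n\lambda\}.
\end{equation}
So it is $1$-Lipschitz in $\epsilon$, and its derivative is almost everywhere an orthogonal projection of rank $n-d$ \cite{TibshiraniTaylor12}. For $|\theta|\le1/2$ the map $\epsilon\mapsto\epsilon+\theta r$ is thus a bi-Lipschitz bijection with Jacobian $(1+\theta)^{n-d}$. Changing variables in the normal integral gives
\[
E\big\{(1+\theta)^{n-d}\exp(-\theta\epsilon^Tr-\theta^2\|r\|^2/2)\big\}=1 .
\]
Now use Markov's inequality and $\ln(1+\theta)\ge\theta-\theta^2$. With probability at least $1-e^{-n\theta^2}$,
\[
\theta(n-d-\epsilon^Tr)\le\theta^2(2n+\|r\|^2/2).
\]
Apply this with both signs of $\theta$.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
For $0\le k\le m$ consider the following situation. The outputs of the first $k$ stages are frozen at arbitrary values. Up to a fixed rotation of $\R^n$, the data consist of $k$ fixed rows and $n-k$ independent centered normal rows with a common law. In the random rows, the covariance of the features is $\Sigma$ minus a non-negative definite matrix of rank at most $k$.

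Let $q_k$ be the supremum, over all such situations, of the probability that three things occur: the remaining stages have unique solutions, their residuals restricted to the random rows are linearly independent, and one of the asserted inequalities fails. We must bound $q_0$.

If $k=m$, the set $S$ is fixed. The rotated matrix $X_S\Sigma_S^{-1/2}$ consists of $m$ fixed rows and $Z\Gamma^{1/2}$. Here $Z$ is $(n-m)\times d$, $0\preceq\Gamma\preceq I$, and $I-\Gamma$ has rank at most $m$. Write $\sigma_i(\cdot)$ for singular values. By interlacing,
\[
\sigma_{i+m}(Z)\le\sigma_i(Z\Gamma^{1/2})\le\sqrt{n\ell_i}\le\sigma_{i-m}(Z\Gamma^{1/2})\le\sigma_{i-m}(Z),
\]
whenever the indices are in range. Each $\sigma_i(Z)$ is $1$-Lipschitz, so $q_m\le2ne^{-t^2/2}$.

If $k<m$, add the squared error of the fixed rows to the penalty of stage $k+1$. That stage becomes a fit of the form (\ref{fit}) on the random rows, whose output $(b,r,\zeta)$ determines the output on all rows. The rotation $(r/\|r\|,U_r)^T$ turns the random rows into the row $(g^T,\,g^Tb+\|r\|)$ and the rows $(W,Wb)$. If the output is frozen and $W\sim Q_b$, this is a situation with index $k+1$. Lemma 1 gives $q_k\le n\sqrt{q_{k+1}}$. Hence
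\[
q_0\le n^2q_m^{1/2^m}\le2n^3\exp(-t^2/2^{m+1}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}
By (\ref{transfer}) and a union bound, it suffices to prove each statement for a fixed output and $W\sim Q_{\hb}$, with an exponentially small exceptional probability. The numbers $n\ell_i$ are the eigenvalues of $\bar g\bar g^T+V^TV$, where $V=W_S\Sigma_S^{-1/2}$ has independent $N(0,I-\bar c\bar c^T)$ rows.

The bounds on $\ell_1$ follow from $P\{\|V\|>(2+\eta)\sqrt n\}\le e^{-n\eta^2/2}$. Next, $n\ell_d$ is at least the smallest eigenvalue of $V^TV$. It is at most the smallest eigenvalue of the compression of $V^TV$ to $\bar g^\perp$. The projection of $\bar c$ on $\bar g^\perp$ has squared length $\rho'$, so Lemma 2 gives both bounds on $\ell_d$.

Finally, $U_r^T\epsilon=Wu$. Under $Q_{\hb}$, $\|Wu\|^2$ is a $\chi^2_{n-1}$ variable multiplied by $u^T\Omega_{\hb}u=\sigma^2(1-\sigma^2/\tau_{\hb}^2)$. Hence, for the actual data,
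\[
\|U_r^T\epsilon\|^2=n\sigma^2\{1-\sigma^2/\tau_{\hb}^2+o_p(1)\}.
\]
Dividing by $\|\epsilon\|^2=n\sigma^2\{1+o_p(1)\}$ gives (\ref{cos}).
\end{proof}

\subsection{Proof of Theorem 4}

\begin{proof}
Take $\sigma=1$ and write $\tau=\tau_{\hb}$. Always $\rho\le c_{\hb}^T\Sigma^{-1}c_{\hb}=1-\tau^{-2}$. If $S$ contains the supports of $\beta$ and $\hb$, then
\begin{equation}\label{full}
\rho=1-\tau^{-2},\qquad \bar c^T\bar g=-g^Tu/\tau .
\end{equation}

{\it Part (i).} For both methods $S$ indexes $d$ largest values of $|g_j|$, so $\|g_S\|=\|X^Tr\|_{(d)}/\|r\|$. Apply Lemma 3 and Theorem 3. When $\Sigma=I$, the maximum of $\ell_1$ over all sets of size $d$ is $\max_v\|X^Tv\|_{(d)}^2/n$, which Lemma 3 also covers. In particular $\|\bar g\|^2/n\to\infty$. So $\rho'=\rho+o_p(1)$ whenever $\bar c^T\bar g=O_p(\sqrt n)$.

\medskip
{\it Part (ii).} Here $\hb=0$. By (\ref{full}), $\rho=h$ and $|\bar c^T\bar g|\le\|X\beta\|/\tau=O_p(\sqrt n)$. Theorem 3 gives the result.

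\medskip
{\it Part (iii).} Put $\lambda_+=4\sqrt{\ln p/n}$. For any fixed $M$, the following standard bounds hold with probability tending to one:
\begin{itemize}
\item[(a)] $\|X^T\epsilon\|_\infty\le n\lambda_+/2$;
\item[(b)] $\|v_{s_0}\|_1\le C\sqrt{p_0/n}\,\|Xv\|$ whenever $\|v_{s_0^c}\|_1\le3\|v_{s_0}\|_1$ \cite{RWY10};
\item[(c)] $\|X_T\|^2\le2c_{\max}n$ whenever $|T|\le Mp_0$ \cite{DavidsonSzarek01}.
\end{itemize}
Since $\zeta$ is a subgradient of the penalty at $\hb$,
\begin{equation}\label{basic}
-r^TXu\le n\lambda(\|u_{s_0}\|_1-\|u_{s_0^c}\|_1).
\end{equation}

Let $\lambda\ge\lambda_+$. By (a) and (\ref{basic}), $\|Xu\|^2\le n\lambda(3\|u_{s_0}\|_1-\|u_{s_0^c}\|_1)/2$. Then (b) gives $\|Xu\|\le C\lambda\sqrt{np_0}$. Every $j\in S$ has $|X_j^TXu|\ge n\lambda/2$. For $M$ large, (c) is contradicted if $S$ has $Mp_0$ elements. Thus $d=o(n)$. It follows that $\alpha\ge\alpha_0$ forces $\lambda<\lambda_+$.

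Let $\lambda\le2\lambda_+$. By (\ref{basic}) and (b),
\[
\|r\|^2=\epsilon^Tr-r^TXu\le\epsilon^Tr+C\sqrt{p_0\ln p}\,(\|r\|+\|\epsilon\|).
\]
Hence $\|r\|\le2\sqrt n$ and $\|r\|^2\le\epsilon^Tr+o_p(n)$. Lemma 4, with $\theta\to0$ slowly, gives
\begin{equation}\label{df}
\epsilon^Tr=n-d+o_p(n)
\end{equation}
uniformly over these grid points. Therefore $\cos^2(r,\epsilon)\ge1-\alpha-o_p(1)$. By (\ref{cos}),
\[
\rho'\le\rho\le1-\tau^{-2}\le\alpha+o_p(1).
\]
Since $\alpha<\sqrt\alpha$, both bounds on $\ell_d$ in Theorem 3 equal $(1-\sqrt\alpha)^2+o_p(1)$.

We also verify the remark after the theorem. The path $r(\lambda)$ is continuous and piecewise linear, and $\lambda\,dr/d\lambda$ is the projection of $r$ on the span of $X_S$. By (\ref{df}), $d/n$ changes by $o_p(1)$ between neighboring grid points below $2\lambda_+$. It is $o_p(1)$ on $[\lambda_+,2\lambda_+]$. At the smallest grid point, Lemma 3 gives $\|r\|\le\|X^Tr\|_\infty=O(1)$, so $d/n\to1$ there by (\ref{df}).

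\medskip
{\it Part (iv).} Let $H$ be the projection on the span of $X_{s_0}$, and put
\[
r_0=Hr,\quad r_1=r-r_0,\quad e=(I-H)\epsilon,\quad s=\mathrm{sgn}(\beta_{s_0}),\quad t=n\lambda/\|r\| .
\]
Since $\|g_S\|^2=dt^2$, Lemma 3 gives $t^2=\{2+o_p(1)\}\ln p$. The sign requirement gives $r_0=n\lambda X_{s_0}(X_{s_0}^TX_{s_0})^{-1}s$. As $p_0=o(n)$,
\begin{equation}\label{r0}
\|r_0\|^2/\|r\|^2=2p_0\ln p/n+o_p(1).
\end{equation}
In particular $\|r_1\|/\|r\|$ stays away from zero.

The plane spanned by $X_{s_0}(X_{s_0}^TX_{s_0})^{-1}s$ and $e$ does not depend on $\lambda$, and it is independent of the irrelevant columns. The projections of those columns on it therefore have squared lengths at most $\{2+o_p(1)\}\ln p$. Fix $\eta\in(0,1)$ and let
\[
\tilde r=r_0+(1-\eta)\|r_1\|\,e/\|e\| .
\]
This vector lies in the plane, and $\|\tilde r\|\le(1-c\eta)\|r\|$. So $|X_j^T\tilde r|\le t\|r\|=n\lambda$ for all $j\notin s_0$. Also $X_{s_0}^T\tilde r=n\lambda s$. Thus $\tilde r$ belongs to the set (\ref{dual}).

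Because $r$ is the projection of $y$ on that set, $(y-r)^T(\tilde r-r)\le0$. The vector $\tilde r-r$ is orthogonal to $X_{s_0}$, so this reads $(e-r_1)^T(\tilde r-r)\le0$. Expanding and dividing by $\|r_1\|$, we get
\[
(\|e\|+\|r_1\|)\{1-\cos(e,r_1)\}\le\eta\{\|e\|-\|r_1\|\cos(e,r_1)\}\le\eta(\|e\|+\|r_1\|).
\]
Since $\eta$ is arbitrary, $\cos(e,r_1)\to1$. Now $\|H\epsilon\|=o_p(\sqrt n)$, so $\cos^2(r,\epsilon)=\|r_1\|^2/\|r\|^2+o_p(1)$. By (\ref{cos}), (\ref{full}) and (\ref{r0}), $\rho=2p_0\ln p/n+o_p(1)$.

It remains to compare $\rho'$ with $\rho$. We have $-g^Tu=\|r\|-\epsilon^Tr/\|r\|\ge-\|\epsilon\|$. By (\ref{basic}), $-g^Tu\le t\sqrt{p_0}\,\tau$. Hence $\bar c^T\bar g=O_p(\sqrt n)$, and Theorem 3 gives the result.

\medskip
{\it Part (v).} Let $g$ and $W$ refer to the SIS fit. Here $D=0$, so $W\sim Q_0$ independently of the output. Apply Lemma 3 with $k=N$ and $k=MN$, for an integer $M>2c_{\max}/c_{\min}$. Subtracting the two bounds shows that the $N$th largest $g_j^2$ is at least $c\ln p$. So $\|g_S\|^2\ge cn\ln p$ for every $S$ considered, and $\ell_1\to\infty$. A union bound over at most $N^n$ subsets gives $\max_S\|W_S\|=O_p(\sqrt{n\ln n})$.

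Put $B^2=\beta^T\Sigma\beta$ and $v=\beta_S-g_S(g^T\beta)/\|g_S\|^2$. Since $|g^T\beta|\le\|X\beta\|=O_p(B\sqrt n)$, we have $\|v-\beta_S\|=O_p(B/\sqrt{\ln p})$. Hence $v^T\Sigma_Sv=B^2\{1+o_p(1)\}$. As $g_S^Tv=0$ and $\ln n=o(\ln p)$,
\[
\|X_Sv\|=\|W_Sv\|\le\|W\beta\|+o_p(B\sqrt n)=B\sqrt n\,\{\sqrt{1-h}+o_p(1)\}.
\]
The Rayleigh quotient of $v$ gives the bound on $\ell_d$.
\end{proof}

\subsection{Proof of Theorem 5}

\begin{proof}
Take $\sigma=1$. By the proof of Theorem 4(iii), we may assume that every $\lambda$ allowed in the screening stage has $\lambda<\lambda_+$ and $\|r\|\le2\sqrt n$.

Fix $j\in s_0$. Put $\omega^2=1/(\Sigma^{-1})_{jj}\in[c_{\min},1]$ and $\tilde X_j=\omega^2X\Sigma^{-1}e_j$. This vector is independent of the matrix $X_{-j}$ of the other columns. So $y$ follows a linear model in $X_{-j}$ with error $\epsilon'=\epsilon+\beta_j\tilde X_j$, whose variance is $\sigma'^2=1+\beta_j^2\omega^2$. We can write
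\[
\tilde X_j=\beta_j\omega^2\epsilon'/\sigma'^2+z,
\]
where $z$ is independent of $(X_{-j},y)$ and has independent normal entries of variance at most one.

Let $r'$ and $d'$ be the residual and the support size of the LASSO without feature $j$. Choose $\theta\to0$ with $n\theta^2/\ln p\to\infty$. Lemma 4 and the normal tail bound show that, with probability tending to one, for all $j\in s_0$ and $\lambda\in\Lambda$,
\[
\epsilon'^Tr'/\sigma'^2\ge n-d'-\theta(2n+\|r'\|^2),\qquad |z^Tr'|\le C\sqrt{\ln p}\,\|r'\| .
\]
Suppose that $\hb_j=0$ at an allowed $\lambda$. Then $r'=r$ and $d'=d$, so
\[
n\lambda_+\|\Sigma^{-1}e_j\|_1\ge|\tilde X_j^Tr|\ge c_{\min}|\beta_j|\,n\{1-\alpha_1-o(1)\}-C\sqrt{n\ln p}.
\]
This gives $|\beta_j|=O(\sqrt{\ln p/n})$, contrary to assumption. Hence $s_0\subset S$.

The function $p_\mu(|x|)+x^2/\{2(a-1)\}$ is convex. By Theorem 4(iii) and (\ref{conv}), the smallest eigenvalue of $X_S^TX_S/n$ exceeds $1/(a-1)$ with probability tending to one. So (\ref{scad}) is strictly convex.

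The least squares estimate on $s_0$ differs from $\beta$ by $O_p(\sqrt{\ln p/n})$ in the maximum norm. With probability tending to one, its non-zero coordinates therefore exceed $a\lambda_+$ in absolute value, and its residual $e$ satisfies $\|X^Te\|_\infty\le n\lambda_+$. It is then a stationary point of (\ref{scad}) at $\mu=\lambda_+$, and hence the unique minimizer.
\end{proof}

\end{document}
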